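# Homodyne Tomography with Feedback Attains the Quantum Limit in Spectral Norm, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Homodyne detection is the usual way to learn a quantum state of light, and a basic question is how much accuracy it loses against the best measurement that quantum mechanics allows. We show that, under the spectral norm, an ideal homodyne detector loses only logarithmic factors if its phase can be adjusted by feedback during each pulse. From $n$ copies of an arbitrary one-mode state, we estimate the leading $p\times p$ block of the density matrix with error $\sqrt{p/n}$, up to a power of $\log(np)$. No joint measurement on all copies improves on this order in the worst case when $n\ge p$. With one phase per pulse, the worst-case error is larger by at least a factor $p^{1/4}$, up to logarithms, when $n\ge p^2$. The upper bound extends to any fixed number of modes. Again up to logarithms, it yields the best single-copy trace norm rate at every rank for states with a photon cutoff, and adaptive minimax rates for one-mode states with polynomially decaying truncation error.

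*Key words and phrases:* Adaptive measurement, density matrix, feedback, minimax rate, quantum homodyne tomography, spectral norm.

## 1. Introduction

A quantum estimation problem requires two choices, a measurement and an estimator. In optics the first choice is usually made by the hardware. A homodyne detector measures one quadrature of each light pulse, and the density matrix is reconstructed from many such pulses. The measurements known to be optimal in dimension $p$ are quite different. They act jointly on all copies, or use random bases of the $p$-dimensional space (Hayashi (1998); Guţă, Kahn, Kueng, and Tropp (2020)), and they achieve spectral norm error of order $\sqrt{p/n}$. For light they require strongly nonlinear operations.

The statistical theory of homodyne tomography was developed by Artiles, Gill, and Guţă (2005) and Butucea, Guţă, and Artiles (2007). Wang and Xu (2015) obtained spectral norm rates for sparse density matrices by thresholding at a level $p^{1/4}\sqrt{\log p/n}$. They asked about optimal estimation and about a data-dependent truncation size. For general states, the variance bound of Gandhari et al. (2024) gives spectral error $p^{7/6}/\sqrt n$ up to logarithms; see also Becker et al. (2024). All of these works use one phase per pulse. Wiseman (1995) proposed changing the phase during the pulse in response to the photocurrent. Such feedback gives nearly ideal measurements of optical phase (Berry and Wiseman (2001)) and has been demonstrated by Armen et al. (2002) and Martin et al. (2020). We know of no published minimax rates for the whole density matrix under this kind of feedback.

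This paper proves that ideal homodyne detection with feedback attains the rate $\sqrt{p/n}$, up to logarithmic factors, for the leading $p\times p$ block of every state. No assumption on sparsity, rank or energy is needed. The protocol uses no squeezer, photon counter or interaction between copies. Its main ingredient is a feedback rule that estimates any prescribed weighted collection of rows of the density matrix with nearly minimal variance. For comparison we give lower bounds, proved by standard methods, which show that the rate is optimal among all measurements and cannot be reached with one phase per pulse.

Section 2 describes the measurements. Section 3 constructs the estimators and states the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

## 2. Brief Review on Quantum Measurements

A state of one optical mode is a semi-positive operator $\rho$ of unit trace on $L^2(\mathbb R)$. Let $\mathbf U$ be multiplication by $x$ and $\mathbf V=-i\,d/dx$. An ideal homodyne detector at phase $\phi$ measures $\mathbf X_\phi=\mathbf U\cos\phi+\mathbf V\sin\phi$. We call any nonconstant real affine function of some $\mathbf X_\phi$ a quadrature. We compare three kinds of experiment on $n$ copies.

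- A *standard homodyne protocol* measures one quadrature of each copy. The phase may depend on the outcomes for earlier copies.
- A *feedback homodyne protocol* measures each mode in finitely many steps. In each step a beam splitter, with vacuum at its other input, sends a fraction of the remaining light to an ideal homodyne detector. The last step takes all remaining light. Fractions and phases may depend on earlier outcomes and on independent random numbers.
- An *arbitrary protocol* is any positive operator valued measure applied to $\rho^{\otimes n}$.

For a travelling pulse, the steps of a feedback protocol correspond to consecutive time slices seen by one detector.

A *weak measurement* of a quadrature $B$ with precision $\tau$ is defined by
$$M(r)=(\tau/2\pi)^{1/4}\exp\{-\tau(B-r)^2/4\}.\tag{2.1}$$
Its outcome $r$ has density $\operatorname{Tr}\{M(r)\rho M(r)\}$, and the state afterwards is proportional to $M(r)\rho M(r)$. We use the following familiar reduction.

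**Lemma 1.** *Any adaptive sequence of $K$ weak measurements, followed by an exact quadrature measurement, can be realized by a feedback homodyne measurement with $K+1$ steps.*

## 3. Density Matrix Estimation

### 3.1. Density matrix

Let $e_1,e_2,\dots$ be the Hermite functions, with $e_1$ the vacuum, and put $\rho_{jl}=\langle e_j,\rho e_l\rangle$. Let $\Pi_p$ project onto the span of $e_1,\dots,e_p$. For a state of $m$ modes, set
$$d=p^m,\qquad \rho_p=\Pi_p^{\otimes m}\rho\,\Pi_p^{\otimes m}.$$
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, $\|\cdot\|$ for the vector norm, and a superscript $*$ for the adjoint. The constants $c,C$ are absolute unless stated otherwise, and $\Lambda_0$ is a sufficiently large absolute constant.

### 3.2. Estimation

The estimator is built from the following single-pulse measurement.

**Proposition 1.** *Let $\Lambda\ge\max(\Lambda_0,\log p)$ and let $\sigma$ be a known $p\times p$ density matrix. There are a one-mode feedback homodyne measurement with at most $\Lambda^{14}$ steps and a bounded $p\times p$ matrix statistic $F$ such that*
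$$\operatorname{Tr}(\sigma FF^*)\le\Lambda^{170}p\quad\text{for every outcome},\tag{3.1}$$
$$\max_{j,l\le p}|E_\rho F_{jl}-\rho_{jl}|\le e^{-\Lambda}\quad\text{for every state }\rho\text{ on }L^2(\mathbb R).\tag{3.2}$$

The matrix $\sigma$ weights the rows of $F$ and need not resemble $\rho$. Informally, we expand $\rho_p$ in coherences $\langle a,\rho b\rangle$ between narrow wave packets that lie on a common line in phase space. Feedback steers the measured line toward packets $a$ with large $\langle a,\sigma a\rangle$. It does so while keeping the predicted signals at the two ends of the line equal, which protects the coherence. Cancelling a predicted signal is the idea behind Wiseman's (1995) phase measurement and the code of Schalkwijk and Kailath (1966).

For $m$ modes and a $d\times d$ density matrix $\sigma$, measure the modes in order. On mode $i$ apply Proposition 1 with weight matrix proportional to the partial trace, over all other modes, of
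$$\sigma\,(F_1F_1^*\otimes\cdots\otimes F_{i-1}F_{i-1}^*\otimes I).\tag{3.3}$$
Any weight matrix may be used if this vanishes. Put $F=F_1\otimes\cdots\otimes F_m$. In an eigenbasis of $\sigma$ ordered by decreasing eigenvalue, let $G$ be the Hermitian matrix that agrees with $F$ above the diagonal and has diagonal entries $\operatorname{Re}F_{jj}$.

Given a failure probability $\eta\in(0,1)$, take
$$\Lambda=\Lambda_0+3\log(2mnd/\eta),\qquad \Xi=2\Lambda^{170m}d.$$
Copy $t$ is measured with the weight matrix
$$\sigma_t=\frac{I}{2d}+\frac{e^{A_{t-1}}}{2\operatorname{Tr}e^{A_{t-1}}},\qquad A_{t-1}=\frac1{2d\Xi}\sum_{s<t}G_s^2,\tag{3.4}$$
and produces $G_t$. This is the matrix multiplicative weights rule (Arora and Kale (2007)), applied to the variance accumulated so far. Our estimator is
$$\hat\rho=\frac1n\sum_{t=1}^nG_t\quad\text{if }n\ge d,\qquad\hat\rho=0\quad\text{otherwise}.\tag{3.5}$$

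### 3.3. Asymptotic theory

The main result holds at every sample size.

**Theorem 1.** *For all $n,p,m\ge1$, all $\eta\in(0,1)$ and every $m$-mode state $\rho$, the estimator (3.5) satisfies*
$$\|\hat\rho-\rho_p\|_2\le\Lambda^{90m}\sqrt{d/n}$$
*with probability at least $1-\eta$.*

The modes of $\rho$ may be entangled, although only classical information passes between their detectors. The next theorem gives the two benchmarks. Its first part is a form of the known bound for pure states (Hayashi (1998)).

**Theorem 2.** *Let $p\ge2$.*

*(a) Every estimator $\check\rho$ based on an arbitrary protocol satisfies*
$$\sup_{\rho=\rho_p}E\|\check\rho-\rho\|_2^2\ge c\min(1,d/n).$$

*(b) If $m=1$ and $n\ge p^2$, every estimator based on a standard homodyne protocol satisfies*
$$\sup_{\rho=\rho_p}E\|\check\rho-\rho\|_2^2\ge \frac{c\,p^{3/2}}{n\log^2p}.$$

Thus, for fixed $m$, Theorem 1 is optimal up to logarithms among all quantum measurements. In the worst case, a loss of $p^{1/4}$, the factor in the threshold of Wang and Xu (2015), persists under any choice of phases between pulses. Feedback within the pulse removes it.

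### 3.4. Semi-positive definite estimators

As in Wang and Xu (2015), we obtain a physical estimator by projecting in the spectral norm.

**Theorem 3.** *Suppose that $\rho=\rho_p$ has rank at most $r$, and let $\tilde\rho$ be a $d\times d$ density matrix nearest to $\hat\rho$ in spectral norm. With probability at least $1-\eta$,*
$$\|\tilde\rho-\rho\|_2\le2\Lambda^{90m}\sqrt{d/n},\qquad\|\tilde\rho-\rho\|_*\le4r\Lambda^{90m}\sqrt{d/n}.$$

Nayak and Zhou (2026, Theorem 1.1 with $t=1$) show that any adaptive protocol measuring one copy at a time needs $c\,dr^2/\varepsilon^2$ copies to reach trace norm error $\varepsilon$ with probability $2/3$ on this class. Their result holds for $d\ge2$, $r\le d$ and $\varepsilon$ below an absolute constant. For fixed $m$, Theorem 3 matches it up to logarithms, without knowledge of $r$.

We now remove the cutoff. Let $\mathcal R_\alpha$ be the set of one-mode states with $\|\rho-\rho_p\|_2\le C_1p^{-\alpha}$ for all $p\ge1$, where $\alpha,C_1>0$. This class contains all states that satisfy Condition A1 of Wang and Xu (2015).

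**Theorem 4.** *For $n\ge3$ there are a feedback homodyne protocol and a state-valued estimator $\tilde\rho$, depending only on $n$, such that every one-mode state satisfies*
$$E\|\tilde\rho-\rho\|_2^2\le C\inf_{p\ge1}\Big\{\|\rho-\rho_p\|_2^2+\frac{p(\log n)^{181}}n\Big\}.\tag{3.6}$$
*Moreover, with constants depending on $\alpha$ and $C_1$, the following hold for the maximal mean squared spectral error over $\mathcal R_\alpha$.*

*(a) For $\tilde\rho$ it is at most $C(\log n)^{181}n^{-4\alpha/(4\alpha+2)}$.*

*(b) For every arbitrary protocol and estimator it is at least $c\,n^{-4\alpha/(4\alpha+2)}$.*

*(c) If $\alpha\ge1/4$, then for every standard homodyne protocol and estimator it is at least $c\,(n\log^2n)^{-4\alpha/(4\alpha+3)}$.*

## 4. Concluding Remarks

For a fixed number of modes, homodyne detectors and classical feedback suffice for nearly minimax tomography in the spectral norm. The result concerns rates. The logarithmic powers are large and have not been optimized, and we make no claim about practical sample sizes or computing time. The model assumes unit efficiency, no feedback delay and arbitrarily fine time slices. It remains open how much of the gain survives when these assumptions fail, and what rates feedback allows under the sparsity condition of Wang and Xu (2015).

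## Appendix: Proofs

### A.1. Proof of Lemma 1

Send a fraction $s^2=1-c^2$ of the light to a detector at phase zero. The outcome $y$ maps the wave function $\psi$ to
$$\psi(cx+sy)\,e_1(cy-sx)=\Gamma_y\big[c^{-1/2}e_1((y-s\mathbf U)/c)\,\psi\big](x),$$
where $(\Gamma_y\psi)(x)=c^{1/2}\psi(cx+sy)$. This is (2.1) with $B=\mathbf U$, $r=y/s$ and $\tau=2s^2/c^2$, followed by a known unitary that maps quadratures to quadratures. Changing the phase and rescaling gives every quadrature and precision.

By induction, the physical state differs from the desired one by a known unitary $\Gamma$ that maps quadratures to quadratures. To simulate a weak or exact measurement of $B$, measure $\Gamma B\Gamma^*$. ∎

### A.2. A wave packet expansion

In Sections A.2 to A.5 we write $\Pi=\Pi_p$, let $N(\cdot\,;v)$ be the centered normal density of variance $v$, and set
$$\kappa=\Lambda^{-15},\qquad L=\Lambda\sqrt p.$$
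Let $W(\xi)=\exp\{i(\xi_2\mathbf U-\xi_1\mathbf V)\}$ and $\chi_A(\xi)=\operatorname{Tr}\{AW(\xi)\}$. We use the Plancherel identity (Holevo (1982))
$$\operatorname{Tr}(A^*B)=(2\pi)^{-1}\int\overline{\chi_A}\,\chi_B\,d\xi.\tag{A.1}$$

The operator $\Theta=\sum_je^{-(j-1)/p}e_je_j^*$ satisfies $\Pi\preceq e\Theta$. By Mehler's formula, its Weyl symbol lies between $0$ and $2\exp\{-|z|^2/(3p)\}$. Hence, if $\psi$ is a Gaussian wave function and $Z$ has its Wigner distribution,
$$\|\Pi\psi\|^2\le C\,E\exp\{-|Z|^2/(3p)\}.\tag{A.2}$$
Evaluating $\operatorname{Tr}(\Theta W\Theta W^*)$ and the diagonal of the kernel of $\Theta$ gives, for $j,l\le p$,
$$|\langle e_l,W(\xi)e_j\rangle|^2\le Cp\,e^{-|\xi|^2/(6p)},\qquad\sum_{j\le p}e_j(x)^2\le C\sqrt p.\tag{A.3}$$

Let $\mathcal D$ be the set of $(R,x)$ with $e^{-8\Lambda}\le|R|\le2L$ and $|x|\le L$, and put
$$D=2|R|L+\kappa^{-2}\le e^{2\Lambda}.$$
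Given $(R,x)$, define $S=(\mathbf U-x)/R$ and $Y=R\mathbf V$. In the representation where $S=s$ and $Y=-i\,d/ds$, let
$$\psi_{c,\theta,u}(s)=(\pi\kappa^2)^{-1/4}\exp\Big\{-\frac{(s-c)^2}{2\kappa^2}+i\theta s+\frac{ius^2}2\Big\},\qquad a=\psi_{0,\theta,u},\quad b=\psi_{1,\theta,u}.$$
Under the Wigner distribution of $\psi_{c,\theta,u}$, the variables $S-c$ and $Y-\theta-uS$ are independent centered normals with variances $\kappa^2/2$ and $1/(2\kappa^2)$. Conditioning on position in (A.2) gives $\|\Pi b\|^2\le C|R|\sqrt p$. Since also $\|\Pi b\|\le1$,
$$D\|\Pi b\|^2\le C\kappa^{-2}|R|\sqrt p.\tag{A.4}$$

The next formula is of Calderón type, like the shearlet formula of Kutyniok and Labate (2009). Put $\gamma=4\pi^2\int_{1/2}^{3/2}N(t-1;\kappa^2)t^{-2}dt$, so that $1\le\gamma\le C$.

**Lemma 2.** *For every state $\rho$ and $j,l\le p$,*
$$\Big|\rho_{jl}-\frac1\gamma\int_{\mathcal D}\int_{[-D,D]^2}\langle a,\rho b\rangle\,(ab^*)_{jl}\,d\theta\,du\,\frac{dx\,dR}{R^2}\Big|\le e^{-2\Lambda}.$$

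*Proof.* First integrate over all $(x,\theta)\in\mathbb R^2$. For fixed $(R,u)$, the operators $ab^*$ are the translates of one operator by $z=(x,\theta/R)$, and $dz=dx\,d\theta/|R|$. A Gaussian integral gives
$$|\chi_{ab^*}(\xi)|^2=\exp\Big\{-\frac{(t-1)^2}{2\kappa^2}-\frac{\kappa^2(R\xi_2-ut)^2}2\Big\},\qquad t=\xi_1/R.$$
Translation by $z$ multiplies $\chi_{ab^*}$ by a plane wave. By (A.1) and Parseval's identity in $z$, the extended integral equals
$$\int k(\xi)\chi_\rho(\xi)\overline{\chi_{e_je_l^*}(\xi)}\,d\xi,\qquad k(\xi)=\int\!\!\int_{-D}^D|\chi_{ab^*}(\xi)|^2\,du\,\frac{dR}{|R|}.$$

The range of $(R,u)$ has measure at most $e^{3\Lambda}$. The values $t\notin[1/2,3/2]$ therefore contribute at most $e^{3\Lambda-1/(8\kappa^2)}$ to $k$. For $t\in[1/2,3/2]$, integration over all real $u$ gives $2\pi N(t-1;\kappa^2)/t$, and $dR/|R|$ becomes $dt/t$. Thus $0\le k\le C$ everywhere.

Suppose that $2e^{-8\Lambda}\le|\xi_1|\le L$ and $|\xi_2|\le L$. Then every $t\in[1/2,3/2]$ occurs, and $|u|>D$ implies $|u-R\xi_2/t|\ge\kappa^{-2}$. Hence $|k-\gamma/(2\pi)|\le e^{-\Lambda^2}$ on this set. By (A.3) and $|\chi_{e_je_l^*}|\le1$, the integral of $|\chi_{e_je_l^*}|^2$ over its complement is at most $8Le^{-8\Lambda}+Cp^2e^{-\Lambda^2/6}$. Since $\int|\chi_\rho|^2\le2\pi$, the extended integral is $\gamma\rho_{jl}+O(e^{-3\Lambda})$.

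It remains to discard the centers with $|x|>L$ or $|\theta|>D$. By (A.2), as a function of $z$, $\|\Pi a\|^2$ is at most $Cp$ times a centered bivariate normal density. Its marginal variances are
$$\frac{3p+\kappa^2R^2}2\le\frac{4L^2}{\Lambda^2},\qquad\frac{3p}2+\frac{\kappa^{-2}+\kappa^2u^2}{2R^2}\le\frac{D^2}{R^2\Lambda^2}.$$
So $\int\|\Pi a\|^2dz\le Cpe^{-\Lambda^2/8}$ over the discarded centers. Also $\int|\langle b,e_l\rangle|^2dz=2\pi$ and $|\langle a,\rho b\rangle|\le1$. By the Cauchy–Schwarz inequality, the discarded part is at most $Ce^{3\Lambda}\sqrt p\,e^{-\Lambda^2/16}$. ∎

### A.3. The function that drives the feedback

Fix $(R,x)$ and let $Z_1,Z_2$ be independent standard normals. Define
$$Q(c,\theta,u)=\langle\psi_{c,\theta,u},\sigma\psi_{c,\theta,u}\rangle,\qquad H(c,\theta,u,v)=e^{-20\Lambda}+E\,Q(c+\kappa Z_1,\theta+\sqrt vZ_2,u).$$
Let $f(\theta,u,v)=\log H(0,\theta,u,v)$, with primes denoting derivatives in $\theta$. Put
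$$\mu(R,x)=\sqrt{2\pi}\operatorname{Tr}\{\sigma N(S;3\kappa^2/2)\},\qquad\text{so that}\quad\int_{\mathbb R}\mu\,dx=\sqrt{2\pi}\,|R|.$$

**Lemma 3.** *For $1\le j+2k\le6$,*
$$|\partial_\theta^j\partial_v^kf|\le C(\Lambda/v)^{j/2+k},\qquad\partial_vf=\tfrac12(f''+f'^2),\qquad|\partial_uf'|\le C\kappa\Lambda^{3/2}/v.\tag{A.5}$$
*Furthermore,*
$$\langle a,\sigma a\rangle\le C\kappa^{-1}e^{f(\theta,u,\kappa^{-4})},\qquad e^{f(\theta,u,v)}\le e^{-20\Lambda}+\mu/\sqrt v.\tag{A.6}$$

*Proof.* The derivative $\partial_c^i\partial_\theta^jH$ is $\kappa^{-i}v^{-j/2}$ times the expectation of $Q$ multiplied by Hermite polynomials of degrees $i,j$ in $Z_1,Z_2$. Split this expectation at $\max(|Z_1|,|Z_2|)=10\sqrt\Lambda$. Using $0\le Q\le1$ and $H\ge e^{-20\Lambda}$, we get
$$|\partial_c^i\partial_\theta^jH|\le C\Lambda^{(i+j)/2}\kappa^{-i}v^{-j/2}H,\qquad1\le i+j\le6.$$

Let $\sigma(s,s')$ be the kernel of $\sigma$, and put $\bar s=(s+s')/2$ and $t=s'-s$. Then
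$$H=e^{-20\Lambda}+\iint\sigma(s,s')\,N(\bar s-c;3\kappa^2/2)\exp\Big\{-\frac{t^2}{4\kappa^2}-\frac{vt^2}2+it(\theta+u\bar s)\Big\}ds\,ds'.$$
It follows that $\partial_vH=\frac12\partial_\theta^2H$ and, at $c=0$, that $\partial_uH=\frac32\kappa^2\partial_c\partial_\theta H$. These facts imply (A.5).

With $\zeta=c/\kappa+i\kappa y$ we have $e^{c^2/\kappa^2}Q(c,\theta+y,u)=\|\sigma^{1/2}e^{\zeta S/\kappa}a\|^2$, which is subharmonic in $\zeta$. So $\langle a,\sigma a\rangle$ is at most $e$ times the average of $Q$ over $|\zeta|\le1$. When $v=\kappa^{-4}$, the smoothing variable is $\zeta=Z_1+iZ_2/\kappa$, whose density on that disc is at least a constant times $\kappa$. This proves the first bound in (A.6). The second follows from $\int Q\,d\theta=2\pi\operatorname{Tr}\{\sigma N(S-c;\kappa^2/2)\}$. ∎

### A.4. The feedback measurement

**Lemma 4.** *Fix $(R,x)\in\mathcal D$. There is a feedback homodyne measurement with at most $\Lambda^{14}$ steps that outputs a pair $(\theta,u)$, hence packets $a,b$, and a bounded complex weight $\Omega$ with the following properties. For every state $\rho$,*
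$$E_\rho[\Omega\,ab^*]=\int_{[-D,D]^2}\varpi(\theta,u)\langle a,\rho b\rangle\,ab^*\,d\theta\,du,\qquad1-e^{-\Lambda^2/3}\le\varpi\le1.\tag{A.7}$$
*For every outcome,*
$$|\Omega|^2\langle a,\sigma a\rangle\le C\kappa^{-9}D(\mu+e^{-18\Lambda}).\tag{A.8}$$

*Proof.* **Step 1: the rule.** Let $\nu=\Lambda^{-12}$ and $v_k=\kappa^{-4}(1+\nu)^{K-k}$, where $K$ is the least integer for which $v_0\ge D^2$. Then $1\le K\le C\Lambda^{13}$ and $v_0\le2D^2$. Put
$$\Delta_k=v_{k-1}-v_k=\nu v_k,\qquad\tau_k=v_k^{-1}-v_{k-1}^{-1}=\nu/v_{k-1}.$$
Draw $(\theta_0,u_0)$ uniformly from $[-D/\kappa,D/\kappa]^2$, which has area $A=4D^2/\kappa^2$. For $k=1,\dots,K$, set
$$g_k=f'(\theta_{k-1},u_{k-1},v_{k-1}),\qquad w_k=u_{k-1}-v_{k-1}g_k.$$
Weakly measure $Y-w_kS$ with precision $\tau_k$, call the outcome $r_k$, and update
$$\omega_k=\frac\nu{1+\nu}(r_k-\theta_{k-1}),\qquad\theta_k=\theta_{k-1}+\omega_k,\qquad u_k=u_{k-1}-\Delta_kg_k.$$
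The output pair is $(\theta,u)=(\theta_K,u_K)$.

Let $M_k$ be the operator (2.1) of step $k$, and let $M=M_K\cdots M_1$. The record $(\theta_0,u_0,r_1,\dots,r_K)$ has density $\operatorname{Tr}(M\rho M^*)/A$. It leaves the state $\rho'=M\rho M^*/\operatorname{Tr}(M\rho M^*)$.

**Step 2: regular records.** By (A.5), for fixed $\theta_{k-1}$ the map $u_{k-1}\mapsto u_k$ is a diffeomorphism of $\mathbb R$ with derivative $1+O(\kappa)$. Therefore $(\theta_0,u_0,\omega)\mapsto(\theta,u,\omega)$ is a bijection of $\mathbb R^{K+2}$ with Jacobian $J\in[1/2,2]$. In the new coordinates, call a record *regular* if
$$|\omega_k|\le\Lambda\sqrt{\Delta_k}\ \text{ for all }k,\qquad\sum_kf''(\theta_k,u,v_k)(\omega_k^2-\Delta_k)\le1.\tag{A.9}$$

Let $\varpi(\theta,u)$ be the probability of (A.9) when $(\theta,u)$ is fixed and the $\omega_k$ are independent centered normals of variance $\Delta_k$. The coefficient $c_k=\Delta_kf''(\theta_k,u,v_k)$ depends only on $\omega_{k+1},\dots,\omega_K$, and $|c_k|\le C\Lambda^{-11}$. For a standard normal $Z$ and $|y|\le1/4$, we have $Ee^{y(Z^2-1)}\le e^{2y^2}$. Apply this with $y=\Lambda^2c_k$, integrating $\omega_1,\omega_2,\dots$ in turn. By Markov's inequality, the second condition in (A.9) fails with probability at most $2e^{-\Lambda^2}$. The first fails with probability at most $2Ke^{-\Lambda^2/2}$. This gives the stated bound on $\varpi$.

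For regular records, (A.5) and the sums $\sum_{i\ge k}\Delta_iv_{i-1}^{-1/2}\le2\sqrt{v_{k-1}}$ and $\sum_{i\ge k}\sqrt{\Delta_i}\le C\sqrt{v_k/\nu}$ give
$$|u-u_{k-1}|+|u-w_k|\le C\sqrt{\Lambda v_k},\qquad|\theta-\theta_{k-1}|+|\theta-r_k|\le C\Lambda\sqrt{v_k/\nu}.\tag{A.10}$$
In particular, every regular record with $(\theta,u)\in[-D,D]^2$ starts in the square from which $(\theta_0,u_0)$ is drawn.

**Step 3: a telescoping inequality.** Write $f_k=f(\theta_k,u,v_k)$, with $u$ fixed at its final value, and define $f_k',f_k''$ in the same way. We show that regular records satisfy
$$\mathcal E:=\sum_k\big(g_k\omega_k-\tfrac12\Delta_kg_k^2\big)\ge f_K-f_0-1.\tag{A.11}$$
With $h=\Lambda^{-9/2}$ we have $|\omega_k|\sqrt{\Lambda/v_k}\le h$ and $\Delta_k\Lambda/v_k\le h^2$. Taylor expansion at $(\theta_k,v_k)$ and (A.5) give
$$f_{k-1}-f_k=-f_k'\omega_k+\tfrac12f_k''\omega_k^2+\tfrac12\Delta_k(f_k''+f_k'^2)+O(h^3),$$
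$$f_{k-1}'\omega_k-\tfrac12\Delta_kf_{k-1}'^2=f_k'\omega_k-f_k''\omega_k^2-\tfrac12\Delta_kf_k'^2+O(h^3).$$
The right sides add up to $-\frac12f_k''(\omega_k^2-\Delta_k)+O(h^3)$. By (A.5) and (A.10), $|g_k-f_{k-1}'|\le C\kappa\Lambda^2/\sqrt{v_k}$. Replacing $f_{k-1}'$ by $g_k$ in the second line thus costs $O(\kappa)$. Now sum over $k$ and use (A.9). Since $K(h^3+\kappa)=O(\Lambda^{-1/2})$, we obtain (A.11).

**Step 4: undoing the weak measurements.** Fix a regular record and $c\in\{0,1\}$, and write $\psi_c=\psi_{c,\theta,u}$. This is the vacuum vector of the canonical pair $q_1=(S-c)/\kappa$, $q_2=\kappa(Y-\theta-uS)$. We have $\sqrt{\tau_k}(Y-w_kS-r_k)=B_k+\lambda_k$, where
$$B_k=\sqrt{\tau_k}\{\kappa(u-w_k)q_1+q_2/\kappa\},\qquad\lambda_k=\sqrt{\tau_k}\{\theta+c(u-w_k)-r_k\}.$$
By (A.10) and $v_k\ge\kappa^{-4}$, the coefficient vector of $B_k$ has length at most $\kappa$, and $|\lambda_k|\le C\Lambda$. Define
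$$\tilde\psi_c=e^{\lambda_KB_K/2+B_K^2/4}\cdots e^{\lambda_1B_1/2+B_1^2/4}\,\psi_c$$
by expanding the exponentials.

To check convergence, write each $B_k$ in creation and annihilation operators. A product of $j$ of the $B_k$ maps $\psi_c$ to a vector of norm at most $(\sqrt2\kappa)^j\sqrt{j!}$. Up to two further factors from $\{q_1,q_2\}$ multiply this bound by at most $2(j+2)$. The terms with $i$ linear and $j$ quadratic factors have total absolute coefficient at most $(CK\Lambda)^iK^j/(i!\,j!)$, and $(i+2j)!\le3^{i+2j}i!\,(j!)^2$. So the sum of the norms of all terms, with or without the further factors, is at most
$$\sum_{i,j\ge0}2(i+2j+2)(CK\Lambda\kappa)^i(CK\kappa^2)^j\le C,\tag{A.12}$$
because $K\Lambda\kappa\le C/\Lambda$. Absolute convergence also shows that each exponential series agrees with the operator defined by the spectral theorem. Multiplying by $M^*=M_1\cdots M_K$ cancels the exponentials one at a time, so that
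$$M^*\tilde\psi_c=\sqrt{\ell_c}\,\psi_c,\qquad\ell_c=\prod_kN\big(r_k-\theta-c(u-w_k);\tau_k^{-1}\big).\tag{A.13}$$

Let $T=\tilde\psi_0\tilde\psi_1^*$. We claim that $\int|\chi_T|\le C$. The canonical pairs for $c=0$ and $c=1$ differ by a translation. After an area-preserving affine change of $\xi$, we thus have $|\chi_T|=|\langle\varphi_1,W(\xi)\varphi_0\rangle|$, where $\varphi_c$ is $\tilde\psi_c$ written in the representation $(q_1,q_2)=(\mathbf U,\mathbf V)$. Now $[\mathbf U,W]=\xi_1W$ and $[\mathbf V,W]=\xi_2W$. By (A.1) and (A.12), the function $(1+|\xi|^2)\langle\varphi_1,W(\xi)\varphi_0\rangle$ has $L^2$ norm at most $C$. The Cauchy–Schwarz inequality proves the claim.

**Step 5: the last measurement and the weight.** We sample the characteristic function as in da Silva, Landon-Cardinal, and Poulin (2011). Draw $\xi$ with density proportional to $|\chi_T|$, and measure $\xi_2\mathbf U-\xi_1\mathbf V$ exactly, with outcome $y$. Set
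$$\zeta=\frac{\int|\chi_T|}{2\pi\sqrt{\ell_0\ell_1}}\cdot\frac{\overline{\chi_T(\xi)}}{|\chi_T(\xi)|}\,e^{iy}.$$
Given $\xi$ and the record, $e^{iy}$ has mean $\chi_{\rho'}(\xi)$. So (A.1) and (A.13) give
$$E[\zeta\mid\text{record}]=\frac{\langle a,\rho b\rangle}{\operatorname{Tr}(M\rho M^*)},\qquad|\zeta|^2\le\frac C{\ell_0\ell_1}.\tag{A.14}$$

Put $\ell_*=\prod_kN(r_k-\theta_{k-1};v_{k-1}+\tau_k^{-1})$. Define $\Omega=AJ\ell_*\zeta$ if the record is regular and $(\theta,u)\in[-D,D]^2$, and $\Omega=0$ otherwise. This weights each record by a backward path law, as in annealed importance sampling (Neal (2001)). We have
$$J\ell_*\,d\theta_0\,du_0\,dr=d\theta\,du\prod_kN(\omega_k;\Delta_k)\,d\omega_k.$$
Integrating (A.14) against the density of the record therefore proves (A.7). By Lemma 1, the measurement takes $K+1\le\Lambda^{14}$ steps.

**Step 6: the size of the weight.** For real $y,y',r$ and $y''=y'+\nu(r-y')/(1+\nu)$, Bayes' formula for normal densities reads
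$$N(y'-y;v_{k-1})N(r-y;\tau_k^{-1})=N(y''-y;v_k)N(r-y';v_{k-1}+\tau_k^{-1}).$$
First take $(y,y',r)=(\theta,\theta_{k-1},r_k)$, so that $y''=\theta_k$, and multiply over $k$. This gives
$$\ell_0=\frac{N(0;v_K)}{N(\theta_0-\theta;v_0)}\,\ell_*\ge\sqrt{v_0/v_K}\;\ell_*.$$
Next take $(y,y',r)=(\theta+u,\ \theta_{k-1}+u_{k-1},\ r_k+w_k)$. The feedback rule gives $y''=\theta_k+u_k$ and $r-y'=r_k-\theta_{k-1}-v_{k-1}g_k$. Hence
$$\ell_1\ge\sqrt{v_0/v_K}\prod_kN(r_k-\theta_{k-1}-v_{k-1}g_k;v_{k-1}+\tau_k^{-1})=\sqrt{v_0/v_K}\;\ell_*e^{\mathcal E}.$$
Together with (A.11) and (A.14), these yield
$$|\Omega|^2\le CA^2\frac{v_K}{v_0}e^{f_0-f_K}\le C\kappa^{-8}D^2e^{f_0-f_K}.$$
Since $f$ is bounded, so is $\Omega$. By (A.6), $\langle a,\sigma a\rangle\le C\kappa^{-1}e^{f_K}$ and $De^{f_0}\le\mu+e^{-18\Lambda}$. This proves (A.8). ∎

### A.5. Proof of Proposition 1

For $(R,x)\in\mathcal D$, let $F_{R,x}=\Omega\,\Pi ab^*\Pi$. By (A.4) and (A.8),
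$$\operatorname{Tr}(\sigma F_{R,x}F_{R,x}^*)=|\Omega|^2\langle a,\sigma a\rangle\|\Pi b\|^2\le\Psi(R,x)^2:=C\kappa^{-11}|R|\sqrt p\,(\mu+e^{-18\Lambda}).$$
We have $\int_{-L}^L(\mu+e^{-18\Lambda})dx\le C|R|$. The Cauchy–Schwarz inequality in $x$ then gives
$$\bar\Psi:=\int_{\mathcal D}\Psi\,\frac{dx\,dR}{R^2}\le C\kappa^{-11/2}\sqrt{\Lambda p}\int\frac{dR}{|R|}\le C\Lambda^{84}\sqrt p.$$

Draw $(R,x)$ from $\mathcal D$ with density $\Psi/(R^2\bar\Psi)$, perform the measurement of Lemma 4, and output
$$F=\frac{\bar\Psi}{\gamma\,\Psi(R,x)}F_{R,x}.$$
This statistic is bounded, and $\operatorname{Tr}(\sigma FF^*)\le\bar\Psi^2\le\Lambda^{170}p$. By (A.7), $E_\rho F_{jl}$ is the normalized integral in Lemma 2 with the extra factor $\varpi$. The domain of that integral has measure at most $e^{14\Lambda}$, and the integrand is bounded by one. The bias is therefore at most $e^{-2\Lambda}+e^{14\Lambda-\Lambda^2/3}\le e^{-\Lambda}$. ∎

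### A.6. Proof of Theorem 1

The claim is trivial for $n<d$, so assume $n\ge d$.

**One copy.** Condition on the past and write $\sigma=\sigma_t\succeq I/(2d)$. By (3.1) and (3.3), measuring a mode multiplies the trace of (3.3) by at most $\Lambda^{170}p$. Hence $\operatorname{Tr}(\sigma FF^*)\le\Xi/2$, and $\|F_1\otimes\cdots\otimes F_i\|_F^2\le d\Xi$ for every $i$. In the ordered eigenbasis of $\sigma$, with eigenvalues $s_j$,
$$\operatorname{Tr}(\sigma G^2)=\sum_{j,l}s_j|G_{jl}|^2\le2\sum_{j\le l}s_j|F_{jl}|^2\le\Xi.\tag{A.15}$$
In particular $\|G\|_2^2\le2d\Xi$.

For one mode, $E_\rho F_{jl}=\operatorname{Tr}(\rho O_{jl})$ for a bounded operator $O_{jl}$. Since (3.2) holds for all states, $\|O_{jl}-e_le_j^*\|_2\le2e^{-\Lambda}$. In the expectation of an entry of $F_1\otimes\cdots\otimes F_m$, replace these operators by their targets one mode at a time, starting with the last. Conditioning on the earlier modes shows that each replacement costs at most $2e^{-\Lambda}\sqrt{d\Xi}$. The map $F\mapsto G$ is real linear, fixes Hermitian matrices, and enlarges Frobenius norms by a factor of at most $\sqrt2$. Writing $E_{t-1}$ for expectation given the past, we obtain
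$$\|E_{t-1}G_t-\rho_p\|_2\le3md\sqrt{d\Xi}\,e^{-\Lambda}\le\sqrt\Xi/n.\tag{A.16}$$

**Accumulated variance.** The Golden–Thompson inequality, the bound $e^y\le1+2y$ on $[0,1]$, (3.4) and (A.15) give
$$\operatorname{Tr}e^{A_t}\le\operatorname{Tr}\Big[e^{A_{t-1}}\Big(I+\frac{G_t^2}{d\Xi}\Big)\Big]\le\Big(1+\frac2d\Big)\operatorname{Tr}e^{A_{t-1}}.$$
Thus $\|\sum_tG_t^2\|_2\le2d\Xi\log d+4n\Xi\le6n\Xi\Lambda$ for every outcome. Let $X_t=G_t-E_{t-1}G_t$. By (A.16), $X_t^2\preceq2G_t^2+8\Xi I$, so $\|\sum_tX_t^2\|_2\le20n\Xi\Lambda$.

**Concentration.** Let $\lambda=\pm1/(6\sqrt{n\Xi})$, so that $\|\lambda X_t\|_2\le1/2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $E_{t-1}\exp(\lambda X_t-\lambda^2X_t^2)\preceq I$. Lieb's theorem gives $E\operatorname{Tr}e^{B+X}\le\operatorname{Tr}e^{B+\log Ee^X}$ for fixed Hermitian $B$ and random Hermitian $X$ (Tropp (2012)). Iterating it yields
$$E\operatorname{Tr}\exp\sum_t(\lambda X_t-\lambda^2X_t^2)\le d.$$
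By Markov's inequality for both signs, with probability at least $1-\eta$,
$$\Big\|\sum_tX_t\Big\|_2\le\frac{\log(2d/\eta)}{|\lambda|}+20|\lambda|n\Xi\Lambda\le10\Lambda\sqrt{n\Xi}.$$
Adding the bias (A.16) gives $\|\hat\rho-\rho_p\|_2\le11\Lambda\sqrt{\Xi/n}\le\Lambda^{90m}\sqrt{d/n}$. ∎

### A.7. Proof of Theorem 2

Label the product basis $e_1,\dots,e_d$. For $\beta\in\{\pm1\}^{d-1}$ and $\varepsilon^2\le1/2$, let
$$\varphi_\beta=(d-1)^{-1/2}\sum_{j=2}^d\beta_je_j,\qquad\psi_\beta=\sqrt{1-\varepsilon^2}\,e_1+\varepsilon\varphi_\beta.$$
The first column of $\psi_\beta\psi_\beta^*$ encodes each sign by an entry of size at least $\varepsilon/\sqrt{2(d-1)}$, and the spectral norm dominates the norm of a column. So if every rule misclassifies a fixed fraction of uniformly random signs on average, the squared risk is at least $c\varepsilon^2$.

(a) Vectors that differ in one sign have inner product $1-2\varepsilon^2/(d-1)$. Under any measurement on $n$ copies, their outcome laws have total variation distance at most $\{4n\varepsilon^2/(d-1)\}^{1/2}$. This is at most $1/2$ when
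$$\varepsilon^2\le\min\{1/2,(d-1)/(16n)\}.\tag{A.17}$$
Each sign is then misclassified with probability at least $1/4$, which proves (a).

(b) Here $d=p$. For $0<\lambda\le1/2$ and $\varepsilon^2\le\lambda p^{-1/2}$, consider
$$\rho_\beta=(1-\lambda)\psi_\beta\psi_\beta^*+\lambda\Pi_p/p.$$
The mixing reduces the encoding entries by at most a factor two. Let $\bar h=p^{-1}\sum_{j\le p}e_j^2$, which is at most $Cp^{-1/2}$ by (A.3), and let $h_0=(1-\lambda)e_1^2+\lambda\bar h$. Put
$$P_\beta(x)=(p-1)^{-1/2}\sup_\phi\Big|\sum_{j=2}^p\beta_je_j(x)e^{-i(j-1)\phi}\Big|.$$
The Salem–Zygmund inequality for random trigonometric polynomials gives $E_\beta P_\beta^4\le C\bar h^2\log^2p$. At every phase, the homodyne density of $\rho_\beta$ differs from $h_0$ by at most $2\varepsilon e_1P_\beta+\varepsilon^2P_\beta^2+\varepsilon^2e_1^2$.

Use $h_0$ as the reference density for each outcome, and bound Kullback–Leibler divergence by $\chi^2$ divergence. By the chain rule, for any adaptive choice of phases, the mutual information $\mathcal I$ between $\beta$ and the data satisfies
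$$\mathcal I\le Cn\Big\{\varepsilon^2\log p\int\min(2\bar h,e_1^2/\lambda)\,dx+\frac{\varepsilon^4\log^2p}\lambda\Big\}\le Cn\varepsilon^2p^{-1/2}\log^2(p/\lambda).$$
For the last step, split the integral at $|x|=\sqrt{\log(p/\lambda)}$.

The signs are independent, so their individual mutual informations with the data sum to at most $\mathcal I$. By Pinsker's inequality, a fixed fraction is misclassified provided that
$$\varepsilon^2\le\lambda p^{-1/2},\qquad n\varepsilon^2\log^2(p/\lambda)\le cp^{3/2}.\tag{A.18}$$
For $n\ge p^2$, take $\lambda=1/2$ and let $\varepsilon^2$ be a small multiple of $p^{3/2}/(n\log^2p)$. ∎

### A.8. Proofs of Theorems 3 and 4

*Theorem 3.* The triangle inequality gives $\|\tilde\rho-\rho\|_2\le2\|\hat\rho-\rho\|_2$. The matrix $\tilde\rho-\rho$ has trace zero and at most $r$ negative eigenvalues, so $\|\tilde\rho-\rho\|_*\le2r\|\tilde\rho-\rho\|_2$. Now apply Theorem 1. ∎

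*Theorem 4.* Divide the copies equally, discarding any remainder, among the sizes $p=1,2,4,\dots$ not exceeding $n$. Apply Theorem 1 to each group with $\eta=n^{-2}$. With probability at least $1-1/n$, the resulting estimators all satisfy
$$\|\hat\rho_p-\rho_p\|_2\le\epsilon_p:=C(\log n)^{181/2}\sqrt{p/n}.$$
Following Goldenshluger and Lepski (2011), let $\hat p$ minimize
$$\mathcal C(p)=\max_{q\ge p}\big(\|\hat\rho_q-\hat\rho_p\|_2-2\epsilon_q\big)_++2\epsilon_p$$
over these sizes. Put $b_p=\|\rho-\rho_p\|_2$. For $q\ge p$ we have $\|\rho_q-\rho_p\|_2\le b_p$, so $\mathcal C(p)\le b_p+2\epsilon_p$ on the event above. Also $\|\hat\rho_{\hat p}-\hat\rho_p\|_2\le\mathcal C(\hat p)+\mathcal C(p)\le2\mathcal C(p)$. Hence $\|\hat\rho_{\hat p}-\rho\|_2\le3b_p+5\epsilon_p$.

Let $\tilde\rho$ be a state whose spectral distance to $\hat\rho_{\hat p}$ is within $1/n$ of the infimum over all states. Then $\|\tilde\rho-\rho\|_2\le\min\{1,\,2\|\hat\rho_{\hat p}-\rho\|_2+1/n\}$. Since $b_q\le2b_p$ for $q\ge p$, rounding $p\le n/2$ up to a power of two changes only constants. For $p>n/2$ the bound is trivial. This proves (3.6), and the choice $p\asymp n^{1/(2\alpha+1)}$ gives (a).

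The states $\rho_\beta$ of Section A.7, including the case $\lambda=0$, have truncation error at most $2\varepsilon+\lambda/p$ at sizes below $p$, and zero at all other sizes. Take $\varepsilon=c_1p^{-\alpha}$ with $c_1$ small.

For (b), take $\lambda=0$ and $p=\lceil n^{1/(2\alpha+1)}\rceil$. The states lie in $\mathcal R_\alpha$, and (A.17) holds.

For (c), take $\lambda=c_0\min(1,p^{1-\alpha})$ and $p=\lceil(n\log^2n)^{2/(4\alpha+3)}\rceil$. Choose $c_0$ small and then $c_1$ small. The states lie in $\mathcal R_\alpha$, and (A.18) holds because $\alpha\ge1/4$.

In both cases the squared risk is at least $c\varepsilon^2$, which is the stated bound. ∎
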